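# The Price of Linearity in High Dimensional Classification Is Polylogarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two Normal populations with a common unknown covariance matrix. We prove that every classifier can be replaced by a linear classifier that uses polylog$(1/\epsilon)$ additional observations and whose two error probabilities are larger by at most $\epsilon$. This holds simultaneously at every parameter value, in every dimension, with no sparsity or eigenvalue condition. At least order $\log(1/\epsilon)/\log\log(1/\epsilon)$ observations are necessary. The proof rests on an exact cancellation, and controlling the error conditionally on the data would require order $1/\epsilon$ observations. We also convert any classifier into an estimator of the discriminant direction, with a sharp constant, which gives a necessary and sufficient condition for optimal classification.

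## 1. Introduction

When features far outnumber observations, the classifiers in common use are linear: they estimate a direction and threshold a projection. This paper asks how much is lost by doing so.

Let class $j$ follow $N_p(\mu_j,\Sigma)$, $j=1,2$, where $\theta=(\mu_1,\mu_2,\Sigma)$ is unknown and $\Sigma$ is positive definite. Put
$$\mu=(\mu_1+\mu_2)/2,\qquad d=\mu_1-\mu_2,\qquad \beta=\Sigma^{-1}d,\qquad \Delta^2=d^t\Sigma^{-1}d .$$
With equal class proportions, the optimal rule chooses class 1 when $\beta^t(x-\mu)>0$. Its error is $W_{OPT}=\Phi(-\Delta/2)$.

Bickel and Levina (2004), Fan and Fan (2008), Shao et al. (2011) and Cai and Liu (2011) insert regularized estimates of $\beta$ into this rule. Greenshtein and Park (2009) and Ouyang and Liang (2017) insert empirical Bayes estimates. Ouyang and Liang also bound the classification error by the estimation error, and obtain sufficient conditions for asymptotic optimality.

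The linear form, however, is justified only when $\theta$ is known. Under a prior on $\theta$, the best classifier compares two predictive densities and is usually nonlinear. Dicker and Zhao (2016) estimate this classifier and report gains over linear empirical Bayes rules. For fixed sample size, Ingster, Pouet and Tsybakov (2009) attain the sparse classification boundary with nonlinear rules.

The optimality of linear rules has been studied on particular parameter spaces. For example, Cai and Zhang (2019) obtain minimax rates when $\beta$ is sparse and $\Sigma$ is well conditioned. In a different model, with standard Normal features and arbitrary labels, Diakonikolas et al. (2021) compress a polynomial classifier into a halfspace. Their method loses $\epsilon$ and uses $p^{\mathrm{poly}(1/\epsilon)}$ observations.

Our goal is a comparison that holds for all classifiers and is fine enough to separate good ones. Good classifiers differ by amounts such as $1/n$, or a fraction of $e^{-\Delta^2/8}$. At these scales a cost of $1/\epsilon$ observations for accuracy $\epsilon$ can exceed the whole sample. We show that the true cost is a power of $\log(1/\epsilon)$.

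Section 2 states the results, Section 3 constructs the linear classifier, and Section 4 discusses open problems. Proofs are in the appendices.

## 2. Relationship between Arbitrary Classifiers and Linear Classifiers

A *rule* is a measurable function $f:\mathbb R^p\to[0,1]$, giving the probability of choosing class 1. Its error probabilities are
$$W_1(f,\theta)=E_{N(\mu_1,\Sigma)}(1-f),\qquad W_2(f,\theta)=E_{N(\mu_2,\Sigma)}f,\qquad W=(W_1+W_2)/2 .$$
A *classifier* $\hat f$ is a rule that depends measurably on a training sample, and possibly on auxiliary randomization. We write $\overline W_j$ and $\overline W$ for its expected errors.

**Definition 1.** A classifier is *linear* if each of its realizations is $1\{\ell>0\}$ for an affine, possibly constant, function $\ell$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $p\ge1$, $n\ge0$, $0<\epsilon\le1/10$ and $k\ge\log^C(1/\epsilon)$. For every classifier $\hat f$ trained on $n$ observations per class, there is a linear classifier $\hat f_{\rm lin}$ trained on $n+k$ observations per class such that*
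$$\overline W_j(\hat f_{\rm lin},\theta)\le\overline W_j(\hat f,\theta)+\epsilon\qquad\text{for } j=1,2 \text{ and every }\theta .$$

**Remark 1.** Linear classifiers are nearly minimax on every parameter space.

Let $R_n=\inf_{\hat f}\sup_{\theta\in\Theta}(\overline W-W_{OPT})$ for an arbitrary set $\Theta$, and let $R^{\rm lin}_n$ be the same infimum over linear classifiers. For $B\ge1$, $n\ge10$ and $k=\lceil(B\log n)^C\rceil$,
$$R_{n+k}\le R^{\rm lin}_{n+k}\le R_n+n^{-B}.$$
No constant factor is lost. The same holds for the Bayes risk under any prior. Since both errors are controlled, unequal class proportions and unequal costs are covered too.

The next theorem shows that Theorem 1 is sharp up to the value of $C$, and that averaging over the data is essential.

**Theorem 2.** *Let $0<\epsilon\le1/16$ and $L=\log(1/\epsilon)$. Let $\hat f_{\rm lin}$ denote a linear classifier trained on $k$ observations per class.*

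*(a) There is a rule $f$ on $\mathbb R^3$ such that, if $\overline W(\hat f_{\rm lin},\theta)\le W(f,\theta)+\epsilon$ for all $\theta$, then $k\ge(L-9)/\log(2L)$.*

*(b) There is a rule $f$ on $\mathbb R$ such that, if $P_\theta\{W(\hat f_{\rm lin},\theta)\le W(f,\theta)+\epsilon\}\ge2/3$ for all $\theta$, then $k\ge1/(100\epsilon)$.*

Thus the worst loss from linearity with $k$ additional observations is $\exp(-k^{\Theta(1)})$. By part (b), this cannot be proved by showing that an estimated hyperplane is accurate with high probability.

Ouyang and Liang pass from estimation to classification. The next theorem goes the other way. Write $\|v\|_\Sigma^2=v^t\Sigma v$, and let $\phi$ be the standard Normal density.

**Theorem 3.** *For every rule $f$ and every $k\ge12$, there is an estimator $\hat\beta$ based on $k$ observations per class such that, for all $\theta$,*
$$E\|\hat\beta-\beta\|_\Sigma^2\le\frac{4\Delta}{\phi(\Delta/2)}\{W(f,\theta)-W_{OPT}\}+\frac{C(1+\Delta^2)}{k},$$
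*where $C$ is an absolute constant.*

**Remark 2.** The factor $4\Delta/\phi(\Delta/2)$ cannot be reduced.

Take $f=1\{x_1>0\}$, $\Sigma=I$, $\mu=0$ and $d=\Delta(e_1\cos\vartheta+e_i\sin\vartheta)$, with $i\ge2$ unknown. As $p\to\infty$ with $k$ fixed, the minimax estimation error tends to $\Delta^2\sin^2\vartheta$. The first term of the bound is $\Delta^2\vartheta^2(1+o(1))$ as $\vartheta\to0$.

**Corollary 1.** *Let $\Theta_n$ be any parameter spaces on which $\sup\Delta^2=o(n)$. The following are equivalent, where procedures use $n+o(n)$ observations per class and convergence is uniform on $\Theta_n$:*

1. *some classifier satisfies $W/W_{OPT}\to_p1$;*
2. *some estimator satisfies $\|\hat\beta-\beta\|_\Sigma\to_p0$.*

For known diagonal $\Sigma$ and $\eta=\sqrt{n/2}\,\Sigma^{-1/2}d$, the second condition reads $\|\hat\eta-\eta\|^2=o_p(n)$. Theorem 2 of Ouyang and Liang assumes an estimation error of $o(n/\Delta^2)$, together with sparsity and thresholding conditions.

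## 3. Gradient Based Linear Classifier

We condition on the original training sample, so that $f$ is a fixed rule. Replacing $f$ by $\epsilon+(1-2\epsilon)f$ changes each error by at most $\epsilon$, so we assume $\epsilon\le f\le1-\epsilon$. Set
$$L=\log(1/\epsilon),\qquad \alpha=L^{-A},\qquad \gamma=\alpha^6,\qquad m=\lceil\gamma^{-2}\rceil .$$
Here $A$ is a large absolute constant and $\epsilon$ is small enough given $A$. We use the following conventions.

- $x\lesssim y$ and $x=O^*(y)$ mean $|x|\le L^Cy$, with $C$ absolute and independent of $A$.
- A quantity is *negligible* if it is at most $e^{-cL^2}$ for an absolute $c>0$. It remains so after multiplication by a fixed power of $1/\epsilon$.
- A *batch* consists of $m$ new observations per class. Each estimate uses new batches. Statements about it are conditional on earlier batches and hold outside an event of negligible probability.

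The construction commutes with linear changes of coordinates, so in the analysis we take $\Sigma=I$. Let $u=d/2$ and $x_t=\mu+tu$, so that $x_1=\mu_1$ and $x_{-1}=\mu_2$. Integrals in $t$ are over $[-1,1]$. For $Z\sim N(0,I)$ put
$$P_tg=Eg(x_t+Z),\qquad D_tg=E[Zg(x_t+Z)],\qquad\text{so that}\quad \tfrac{d}{dt}P_tg=\langle D_tg,u\rangle .$$
Affine functions carry the norm $\|\lambda\|=|\lambda(x_1)|+|\lambda(x_{-1})|+|\nabla\lambda|$.

### 3.1 Nearly Unbiased Estimators

**Definition 2.** We say $\hat z$ *estimates $z$ within $r$* if there is an event $\mathcal E$, with negligible complement, on which $\|\hat z-z\|\le r$, and $\|E[(\hat z-z)1_{\mathcal E}]\|$ is negligible.

The requirement on the bias is the important part. Every $r$ below lies between fixed powers of $\epsilon$ and $1/\epsilon$.

A batch supplies the class means $\bar X_1,\bar X_2$. Through orthonormal within-class contrasts it also supplies independent $N(0,\Sigma)$ vectors $Z_0,\dots,Z_m$. Define
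$$Y_t=\tfrac{1+t}2\bar X_1+\tfrac{1-t}2\bar X_2+\sqrt{\tfrac{3-t^2}{2m}}\,Z_0,\qquad Tg(x)=\int g\Big(x+\sqrt{1-\tfrac2m}\sum_{i=1}^ms_iZ_i\Big)ds ,$$
where $ds$ is the uniform distribution on the unit sphere of $\mathbb R^m$. Note that $Y_t\sim N(x_t,2\Sigma/m)$ for every $t$. For smooth $g$ put
$$\hat P_tg=Tg(Y_t),\qquad \hat D_tg=\nabla Tg(Y_t).$$

**Lemma 1.** *These estimators extend to all measurable $g$ of at most linear growth, and are unbiased for $P_tg$ and $D_tg$.*

*(a) For any batch size $m\ge6$, $E|\hat D_tg-D_tg|^2\le CP_tg^2/m$.*

*(b) Suppose $P_tg^2\le\epsilon^{-2}$, and let $a_t=P_t|g|+\epsilon^2$. Then $|D_tg|\lesssim a_t$, and*
$$|\hat P_tg-P_tg|+|\hat D_tg-D_tg|\le O^*(\gamma a_t)+N_t,$$
*where $N_t\ge0$ has negligible mean.*

**Lemma 2.** *Suppose $P_tg^2\le\epsilon^{-2}$ for all $t$. Let $\omega\in C^1[-1,1]$ satisfy $|\omega|+|\omega'|\lesssim\bar\omega$, where $1\le\bar\omega(t)\le\epsilon^{-5}$. Put $a=\int\bar\omega a_t\,dt$ and $a^e=\sum_{t=\pm1}\bar\omega(t)a_t$. Then $\int\omega\hat P_tg\,dt$ and $\hat z=\int\omega\hat D_tg\,dt$ estimate their means within $O^*(\gamma a)$. Moreover, $\langle\hat z,u\rangle$ estimates its mean within $O^*(\gamma(a+a^e))$.*

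The last bound does not involve $|u|$, which may be arbitrarily large. The weights we need depend on unknown parameters, and the next lemma supplies them.

**Lemma 3.** *Suppose $\xi\in\mathbb R^q$, $q\le8$, can be estimated within $O^*(\gamma)$ from $O^*(1)$ batches. Let $F$ be a known Banach-valued function that is holomorphic, with $\|F\|\lesssim1$, on the polydisc of radius $L^{-2}$ about $\xi$. Then $F(\xi)$ can be estimated within $O^*(\gamma)$ from $O^*(1)$ batches.*

Sample moments show that the class means and covariances of affine functions of norm $O^*(1)$ are admissible coordinates of $\xi$. Whenever we estimate an affine function $c+\langle z,x-\mu\rangle$, we replace $\mu$ by the mean $\hat\mu$ of a new batch. This adds a centered error of size $O^*(\gamma|\hat z|)$.

### 3.2 Exact Expansion around a Linear Rule

For a nonconstant affine function $\ell$, write
$$\sigma=|\nabla\ell|,\qquad y=\ell/\sigma,\qquad \nu=\nabla y,\qquad h_t=y(x_t)=b+t\Psi .$$
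Then $P_t1\{\ell>0\}=\Phi(h_t)$. One batch gives $\hat\Psi=\Psi+O^*(\gamma(1+|\Psi|))$.

Define $b_f$ and $\Psi_f$ by $P_{\pm1}f=\Phi(b_f\pm\Psi_f)$, so that $|b_f|+|\Psi_f|\le\sqrt{2L}$. Lemma 1(b), applied to $f$ and $1-f$, shows that the plug-in values $\hat b_f,\hat\Psi_f$ have errors $O^*(\gamma)$.

Given $w\ne0$, let $\hat\sigma_w$ be the pooled standard deviation of $\langle w,X\rangle$ in a new batch, and put
$$\ell_w(x)=\hat b_f+\langle w,x-\hat\mu\rangle/\hat\sigma_w .$$
This function has $\sigma=1+O^*(\gamma)$, $b=b_f+O^*(\gamma)$ and $\Psi=\langle w,u\rangle/|w|$. Hence
$$\Psi\ge\Psi_f+\alpha^4\quad\Longrightarrow\quad \ell_w\text{ dominates }f, \tag{1}$$
meaning that neither of its error probabilities exceeds that of $f$.

Call $\ell$ *regular* if $1/2\le\sigma\le2$ and $|h_{\pm1}|\le3\sqrt L$. Let $g=f-1\{\ell>0\}$, and note that $gy\le0$. Let $\Pi$ be the projection orthogonal to $\nu$. Define
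$$G_t=\frac{P_tg}{\phi(h_t)},\qquad v=\frac12\int\frac{\Pi D_tg}{\phi(h_t)}dt,\qquad K=\frac12\int\frac{P_t|gy|}{\phi(h_t)}dt,$$
$$\delta=\frac12\int\frac{P_t|g|}{\phi(h_t)}dt,\qquad \delta^e=\sum_{t=\pm1}\frac{P_t|g|}{\phi(h_t)},\qquad \lambda(x)=\sigma\Big\{\frac{G_1+G_{-1}}2+\langle v,x-\mu\rangle\Big\}.$$

**Lemma 4.** *For regular $\ell$ we have $\lambda(x_{\pm1})/\sigma=G_{\pm1}\pm\Psi K$, that is,*
$$P_{\pm1}f=\Phi(h_{\pm1})+\phi(h_{\pm1})\{\lambda(x_{\pm1})/\sigma\mp\Psi K\}. \tag{2}$$
*Also $|v|\lesssim\delta$ and $\epsilon\le K\lesssim\delta\lesssim K+\sqrt K$.*

Identity (2) has no remainder. The errors of $f$ are those of $\ell$, plus the first order effect of moving $\ell$ by $\lambda$, plus a penalty proportional to $K$. We will find an $\ell$ with $\|\lambda\|^2\ll K$, so that this penalty pays for all higher order effects.

**Lemma 5 (inspection).** *For regular $\ell$, $O^*(1)$ batches either produce a linear rule that dominates $f$, or certify that $\delta^e\lesssim\delta$. In the second case $\|\lambda\|\lesssim\delta$, and $O^*(1)$ further batches estimate $K$ within $O^*(\gamma K)$, and $\delta$ and $\lambda$ within $O^*(\gamma\delta)$.*

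**Lemma 6 (Newton step).** *Let $\ell$ be regular, with $\delta^e\lesssim\delta$ and $K\le2\alpha$, and let $\|\hat\lambda-\lambda\|\lesssim\gamma\delta$. Then $\|\hat\lambda\|\lesssim\sqrt K$. If $\ell'=\ell+\hat\lambda$ is regular, its quantities satisfy*
$$K'\lesssim\sqrt K,\qquad \|\lambda'\|\lesssim\sqrt{\alpha K}+K' .$$

### 3.3 Constructing the Linear Classifier

When $\Psi$ is near zero its sign cannot be determined, so the penalty in (2) has to be reproduced exactly. We use the following device. For a smooth function $S$, the affine function
$$\mathcal IS(x)=\frac{S(x_1)+S(x_{-1})}2+\frac12\int\langle\nabla S(x_t),x-\mu\rangle dt$$
agrees with $S$ at $x_{\pm1}$.

The procedure $\mathrm{Mix}(\ell,\kappa,S)$ computes an estimate $\hat\Lambda$ of $\mathcal IS/\kappa$ in the sense of Definition 2. It returns $\ell$ with probability $1-\kappa$. Otherwise it returns $\hat\Lambda-U$, with $U$ uniform on $[0,1]$. Suppose that, for some $c\in(0,1)$,
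$$\|\hat\Lambda-c\|\le\min(c,1-c)/(2L). \tag{3}$$
Then clipping $\hat\Lambda$ to $[0,1]$ changes its mean under $P_{\pm1}$ negligibly. So, up to a negligible error, the returned rule chooses class 1 with average probability
$$(1-\kappa)P_{\pm1}1\{\ell>0\}+S(x_{\pm1}). \tag{4}$$

Two choices of $S$ are used. The first is
$$S_0(x)=E\big[f(x+Z)-(1-\kappa)1\{\ell(x+Z)>0\}\big].$$
For the second, given $\ell$ and $\hat\lambda$, put
$$H_s(x)=\Phi\Big(\frac{\ell(x)+s\hat\lambda(x)}{|\nabla\ell+s\nabla\hat\lambda|}\Big),\qquad R=H_0+\partial_sH_s|_{s=0}-H_1,\qquad S_1=\kappa H_1+R-K\phi(y)(y-b).$$

**Algorithm 1.** Exchange the class labels, and $f$ with $1-f$, if necessary so that $\hat b_f\le0$. If an inspection ever produces a dominating rule, output it.

1. *Start.* Compute $w_i=\frac12\int t^i\hat D_tf\,dt$ for $i=0,1$.
   - If one of $\pm w_0,\pm w_1$ has $\hat\Psi\ge\alpha^2$, call it $w$ and go to Step 2.
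   - Otherwise put $\ell=\ell_{w_0}$ and $\kappa=1-\hat\sigma_{w_0}/\phi(\hat b_f)$. If $\kappa>\alpha$, output $\mathrm{Mix}(\ell,\kappa,S_0)$. If not, go to Step 3.
2. *Ascent.* Put $\ell=\ell_w$. If $\hat\Psi\ge\hat\Psi_f+2\alpha^4$, output $\ell$. Otherwise inspect $\ell$. If $\hat K\le\alpha$, go to Step 3. If not, repeat Step 2 with $w=\nabla\ell+\alpha^3\nabla\hat\lambda/\hat\delta$.
3. *Newton iteration.* Inspect $\ell$, replace it by $\ell+\hat\lambda$, and repeat. Stop at the first new iterate whose $\hat K$ exceeds half that of the preceding iterate.
4. *Output.* Put $\kappa=\hat K$ and compute a new $\hat\lambda$ for the current $\ell$. If $\hat\Psi\ge\alpha^{1/4}$, output $\ell+\hat\lambda$. Otherwise output $\mathrm{Mix}(\ell+\hat\lambda,\kappa,S_1)$.

A zero vector is assigned $\hat\Psi=\hat\sigma=0$; if $w_0=0$, then $\kappa=1$ and $\ell$ is not needed. If a step is undefined or the observations run out, we output a constant rule.

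## 4. Discussion

We have shown that restricting to linear classifiers costs a polylogarithmic number of observations, whatever the parameter space or prior. We have also shown that optimal classification is equivalent to consistent estimation of $\beta$ when $\Delta^2=o(n)$. Algorithm 1 is a proof device. Its exponent is large, and we make no claim about its practical performance.

Several questions remain open. The best exponent in Theorem 1 is not determined. Theorem 2(a) uses an unknown $\Sigma$, so for known $\Sigma$ a bounded number of observations might give $\epsilon=0$. We also do not know whether the polylogarithmic bound extends to several classes, or to the elliptical populations suggested by Ouyang and Liang.

## Appendix A. Proofs of the Theorems

### Proof of Theorem 1

We show that the algorithm stops after a polylogarithmic number of batches. We also show that, at each exit, both expected errors are at most those of $f$ plus a negligible amount. Exits through an inspection have this property by Lemma 5.

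**Step 1.** Let $\bar F=\frac12\int P_tf\,dt$ and $v_i=Ew_i$. Integration by parts gives
$$\langle v_0,u\rangle=\tfrac12(P_1f-P_{-1}f),\qquad \langle v_1,u\rangle=\tfrac12(P_1f+P_{-1}f)-\bar F .$$
By Lemmas 1 and 2, $|v_i|\lesssim\bar F$, $|w_i-v_i|\lesssim\gamma\bar F$, and
$$|\langle w_i-v_i,u\rangle|\lesssim\gamma(\bar F+P_1f+P_{-1}f).$$

If we go to Step 2, then $\Psi\ge\alpha^2/2$. Otherwise $|\langle w_i,u\rangle|\le2\alpha^2|w_i|$ for both $i$, and the displays above imply $P_{\pm1}f=\bar F(1+O^*(\alpha^2))$. Therefore
$$\Phi(b_f)=\bar F(1+O^*(\alpha^2)),\qquad h_t=b_f+O^*(\alpha^2).$$
Since $\hat b_f\le0$, we also have $\bar F\le2/3$ and $\bar F\lesssim\phi(b_f)\lesssim\bar F$. The definition of $\kappa$ gives
$$v_0=(1-\kappa)\phi(b_f)\nu+O^*(\gamma\bar F).$$

Suppose $\kappa>\alpha$. Then $S_0(x_{\pm1})=\kappa\bar F+O^*(\alpha^2\bar F)$, and
$$\nabla\mathcal IS_0=v_0-\tfrac12(1-\kappa)\nu\int\phi(h_t)dt=O^*(\alpha^2\bar F).$$
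Lemmas 1 and 2 estimate $\mathcal IS_0$ within $O^*(\gamma\bar F)$. Hence $\|\hat\Lambda-\bar F\|\lesssim\alpha\bar F$, and (3) holds. Expression (4) equals $P_{\pm1}f$, as required.

Suppose $\kappa\le\alpha$. We have
$$P_t|gy|=\phi(h_t)-\langle D_tf,\nu\rangle+h_t\{\Phi(h_t)-P_tf\}.$$
Dividing by $\phi(h_t)$ and averaging gives $K=\kappa+O^*(\alpha^2)\le2\alpha$.

**Step 2.** Suppose $\Psi\ge\alpha^2/2$. If $\ell$ is output, it dominates $f$ by (1). Otherwise $\Psi\le\Psi_f+3\alpha^4$. Then $\ell$ is regular, $G_1\ge-C\alpha^4$ and $G_{-1}\le C\alpha^4$.

If $\hat K\le\alpha$, then $K\le2\alpha$. If not, then $K\ge\alpha/2$, and Lemma 4 gives $\delta\lesssim K/\sqrt\alpha$ and
$$\langle v,u\rangle=\Psi K+\tfrac12(G_1-G_{-1})\ge\alpha^2K/4\ge L^{-C}\alpha^{5/2}\delta .$$
The new direction is $\sigma(\nu+\alpha^3v/\hat\delta)$ plus an error whose norm and inner product with $u$ are $O^*(\gamma)$. Since $v\perp\nu$ and $|v|\lesssim\delta$, its value of $\Psi$ is at least
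$$\Psi+L^{-C}\alpha^{11/2}-O^*(\alpha^6)\ge\Psi+\alpha^6 .$$
So Step 2 is repeated at most $2\sqrt L\,\alpha^{-6}$ times.

**Step 3.** On entry we have $K\le2\alpha$, $\sigma=1+O^*(\gamma)$, $|h_{\pm1}|\le\sqrt{2L}+1$ and $\Psi\ge-2\alpha^2$. Until the iteration stops, $K$ decreases geometrically. By Lemma 6 the total movement of $\ell$ is $O^*(\sqrt\alpha)$. Thus every iterate is regular and has $\Psi\ge-O^*(\sqrt\alpha)$. Since $K\ge\epsilon$, there are $O(L)$ iterations.

In the last iteration $K'\ge K/3$. Lemma 6 then shows that the final $\ell$ satisfies
$$K\lesssim\sqrt\alpha,\qquad \|\lambda\|^2\lesssim\alpha K+K^2\lesssim\sqrt\alpha\,K .$$

**Step 4.** Put $r=(\alpha^{1/3}\kappa)^{1/2}$. The new estimate has $\|\hat\lambda\|\le r$, so Taylor's formula in $s$ gives
$$|R(x_t)|+|\nabla R(x_t)|\lesssim r^2\phi(h_t). \tag{5}$$
The derivative $\partial_sH_s(x_{\pm1})|_{s=0}$ is linear in $\hat\lambda$. At $\hat\lambda=\lambda$ it equals $\phi(h_{\pm1})\lambda(x_{\pm1})/\sigma$, because $\nabla\lambda\perp\nu$. Since $\hat\lambda$ has negligible bias, (2) gives, up to a negligible error,
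$$P_{\pm1}f=E\big[H_1(x_{\pm1})+R(x_{\pm1})\big]\mp\phi(h_{\pm1})\Psi K. \tag{6}$$
Here the expectation is over $\hat\lambda$, restricted to its good event.

If $\hat\Psi\ge\alpha^{1/4}$, then $\Psi K\ge\alpha^{1/4}K/2$. By (5), the last term of (6) is larger in absolute value than $R(x_{\pm1})$. Hence $EH_1(x_1)\ge P_1f$ and $EH_1(x_{-1})\le P_{-1}f$, up to negligible errors. This is the required statement for $\ell+\hat\lambda$.

Otherwise $|\Psi|\le2\alpha^{1/4}$. Since $y-b=\pm\Psi$ at $x_{\pm1}$, equation (6) reads
$$P_{\pm1}f=E\big[(1-\kappa)H_1(x_{\pm1})+S_1(x_{\pm1})\big].$$
This is the mean of (4). It remains to construct $\hat\Lambda$ and check (3).

At each $x_t$, both $\nabla H_1$ and $\nabla\{\phi(y)(y-b)\}$ equal $\phi(b)\nu+O^*(\alpha^{1/4}\phi(b))$. Also $\kappa=K(1+O^*(\gamma))$, so the leading terms of $\nabla S_1$ cancel. Together with (5), this gives
$$\|\mathcal IS_1/\kappa-\Phi(b)\|\lesssim\alpha^{1/4}\phi(b).$$
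Given $\hat\lambda$, we can write
$$\mathcal IS_1/\kappa=c_0+\langle c_1\nabla\ell+c_2\nabla\hat\lambda/r,\;x-\mu\rangle .$$
The $c_i$ are explicit functions of eight numbers: $K/\kappa$, and the four class means and three covariance entries of $(\ell,\hat\lambda/r)$. On the polydisc of radius $L^{-2}$, each $\phi(h_t)$ changes by a factor $1+O(1/L)$, and the Taylor bound behind (5) persists. So the $c_i$ are holomorphic and $O^*(\phi(b))$ there.

Lemmas 5 and 3 now estimate $\mathcal IS_1/\kappa$ within $O^*(\gamma\phi(b))$. Since $\phi(b)\lesssim\min\{\Phi(b),1-\Phi(b)\}$, condition (3) holds.

**Conclusion.** The algorithm uses at most $L^{C}$ observations per class, where $C$ now includes the dependence on $A$. The union of all exceptional events is negligible. Counting the initial modification of $f$, each expected error increases by at most $2\epsilon$. Average over the original training sample, replace $\epsilon$ by a small constant multiple of itself, and enlarge $C$. ∎

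### Proof of Theorem 2

(a) Let $f$ be the majority vote of the signs of the three coordinates. Put $\tau^{-2}=2L$. For $i=1,2,3$, let $\theta_i$ have $\mu_1=-\mu_2=(1,1,1)^t$ and $\Sigma_i=\tau^2I+(1-\tau^2)e_ie_i^t$. Two coordinates have variance $\tau^2$, so $W(f,\theta_i)\le2\Phi(-1/\tau)\le\epsilon$.

For a linear rule with slope $w\ne0$, choose $i$ maximizing $|w_i|$. Then $|w^t\mu_1|\le3(w^t\Sigma_iw)^{1/2}$, so its error at $\theta_i$ is at least $\Phi(-3)$. Constant rules have error $1/2$.

The density of the sample under each $\theta_i$ is at least $\tau^{2k}$ times its density under the same means and covariance $\tau^2I$. Therefore
$$6\epsilon\ge\sum_i\overline W(\hat f_{\rm lin},\theta_i)\ge(2L)^{-k}\Phi(-3).$$
The claim follows from $6/\Phi(-3)<e^9$.

(b) Let $f=1\{|x|>1\}$, $\Sigma=1$, $\mu_2=0$ and $\mu_1=\pm a$, with $a=4\sqrt\epsilon\le1$. The derivative of $x\mapsto P(|x+Z|>1)$ is $2\phi(1)e^{-x^2/2}\sinh x$. Hence $W(f,\theta)\le1/2-a^2/14<1/2-\epsilon$.

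A linear rule with error below $1/2$ has a slope of the same sign as $\mu_1$. Any test of this sign has average error at least $\Phi(-a\sqrt k)$. So $\Phi(-a\sqrt k)\le1/3$, which implies $k\ge1/(100\epsilon)$. ∎

### Proof of Theorem 3

Use two batches of size $m=\lfloor k/2\rfloor$. Take coordinates with $\Sigma=I$, $\mu=0$ and $u=se_1$, where $s=\Delta/2$. Put $\psi=|f(Z)-1\{Z_1>0\}|$, where $Z_1$ is the first coordinate of $Z$, and $M=E[\psi|Z_1|]$. Then
$$W(f,\theta)-W_{OPT}=e^{-s^2/2}E[\psi\sinh(s|Z_1|)]\ge se^{-s^2/2}M .$$
We have $|D_0f|\le\phi(0)$ and $\langle D_0f,e_1\rangle=\phi(0)-M$. Thus $|D_0f/\phi(0)-e_1|^2\le2M/\phi(0)$. By Lemma 1(a), $w=\hat D_0f/\phi(0)$ satisfies
$$E|\Delta w-\beta|^2\le\frac{4\Delta}{\phi(s)}\{W(f,\theta)-W_{OPT}\}+\frac{C\Delta^2}m .$$

Let $\hat d$ and $\hat\Sigma$ be the mean difference and pooled covariance of the second batch. Put $\hat\beta=w(w^t\hat d)/(w^t\hat\Sigma w)$, or $\hat\beta=0$ if $w=0$. Given $w\ne0$, let $\Delta_w=w^td/|w|$. Then
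$$|\hat\beta-\beta|^2=\mathrm{dist}(\beta,\mathbb Rw)^2+\Big(\frac{\Delta_w+\sqrt{2/m}\,\chi}{V}-\Delta_w\Big)^2,$$
where $\chi\sim N(0,1)$ and $V\sim\chi^2_{2m-2}/(2m-2)$ are independent. The first term is at most $|\Delta w-\beta|^2$. The second has mean at most $C(1+\Delta^2)/m$. ∎

### Proof of Corollary 1

Choose $k$ with $1+\sup\Delta^2\ll k\ll n$. Since $W_{OPT}\le2\phi(\Delta/2)/\Delta$, the first term in Theorem 3 is at most $8(W/W_{OPT}-1)$. Applying the theorem conditionally on the training sample shows that the first condition implies the second.

Conversely, use the rule $\hat\beta^t(x-\hat\mu)>0$, with $\hat\mu$ computed from $k$ new observations per class. Let $z=\|\hat\beta-\beta\|_\Sigma$. If $z<\Delta$, then $2\Psi\ge(\Delta^2-z^2)^{1/2}$, and always $2\Psi\ge-\Delta$. (Take $\Psi=b=0$ if $\hat\beta=0$.) Hence
$$(1+\Delta)(\Delta-2\Psi)\le2(z+z^2)\to_p0 .$$
Also $(1+\Delta)|b|\to_p0$ and $W\le\Phi(-\Psi+|b|)$. The derivative of $-\log\Phi(-x)$ is at most $1+\Delta$ for $x\le\Delta/2$, so $W/W_{OPT}\to_p1$. ∎

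## Appendix B. Derivation of the Estimators and the Expansion

Several ingredients are classical. Averaging over the sphere is Rao–Blackwell estimation for Normal samples (Ghurye and Olkin, 1969). Averaged gradients go back to Härdle and Stoker (1989), and gradients integrated along a path appear in Sundararajan et al. (2017). The constant-variance path is the Maurey–Pisier device (Pisier, 1986). Taylor expansion with independent estimates is used by Koltchinskii and Li (2023). Exact randomization with unknown probabilities is the theme of Keane and O'Brien (1994).

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5) in two forms. If $g=\sum g_j$ is the Hermite decomposition, then $\sum_jr^j\|g_j\|_2^2\le\|g\|_{1+r}^2$ for $0\le r\le1$. If $Q$ is a vector with coordinates in the $j$th Wiener chaos, then $\|Q\|_q\le q^{j/2}\|Q\|_2$ for $q\ge2$.

### Proof of Lemma 1

First let $g$ be smooth, with $g$ and $\nabla g$ of at most linear growth. For fixed $s$, the argument of $g$ in $Tg(Y_t)$ has law $N(x_t,I)$. This proves unbiasedness.

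For independent points $s,s'$ of the sphere, the two arguments have correlation $\rho=2/m+(1-2/m)\langle s,s'\rangle$. Expand $g(x_t+\cdot)=\sum g_j$. By Mehler's formula, the joint error of the two estimators is $\sum_{j\ge1}Q_j$, where $Q_j$ lies in the $j$th chaos and
$$E|Q_j|^2=c_j\{\|g_j\|_2^2+(j+1)\|g_{j+1}\|_2^2\},\qquad c_j=E\rho^j .$$
We have $c_1=2/m$. For $j\ge2$, the bound $\|\langle s,s'\rangle\|_j\le\sqrt{j/m}$ gives $E|\rho|^j\le(4j/m)^{j/2}$.

For $j\ge J\ge2$ and $0\le x<1$, we have $(j+1)x^j\le(J+1)x^J/(1-x)$. Moreover $1-|\rho|\ge(1-\langle s,s'\rangle^2)/3$. The variable $1-\langle s,s'\rangle^2$ is $\mathrm{Beta}(\frac{m-1}2,\frac12)$, and its inverse second moment is bounded for $m\ge6$. By Cauchy–Schwarz,
$$\sup_{j\ge J}(j+1)c_j\le C(J+1)(8J/m)^{J/2}. \tag{7}$$
Taking $J=2$ proves (a).

For (b), interpolation between $L^1(P_t)$ and $L^2(P_t)$ gives $\|g\|_{1+1/L}\le e^6a_t$. Hence $\|g_j\|_2\le e^6L^{j/2}a_t$, and in particular $|D_tg|=\|g_1\|_2\lesssim a_t$. With $J=\lceil L^2\rceil$,
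$$\Big\|\sum_{j<J}Q_j\Big\|_J\lesssim a_t\Big\{m^{-1/2}+\sum_{2\le j<J}(4J^3L^2/m)^{j/4}\Big\}\lesssim\gamma a_t .$$
By Markov's inequality, the excess of $|\sum_{j<J}Q_j|$ over $e$ times this bound has negligible mean. By (7), $\sum_{j\ge J}Q_j$ has negligible $L^2$ norm. This proves (b).

For general $g$, convolve with $N(0,I/i)$. These smooth functions converge to $g$ in $L^2(P_t)$, uniformly in $t$, for every $\theta$. By (a) and linearity the estimators converge in $L^2$, both at fixed $t$ and jointly in $t$. The bounds here and in Lemma 2 pass to the limit.

The laws of the data under different $\theta$ are mutually absolutely continuous. So a subsequence converging almost surely under one $\theta$ defines a statistic valid for all $\theta$. The same argument covers functions $g$ that depend measurably on earlier data. ∎

### Proof of Lemma 2

The first two claims follow by integrating Lemma 1(b) and applying Markov's inequality to the remainder.

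For the third, take $g$ smooth and write $Y_t=x_t+\zeta_t$. Differentiating $Tg(Y_t)$ and integrating by parts gives
$$\langle\hat z,u\rangle=\big[\omega\hat P_tg\big]_{-1}^1-\int\omega'\hat P_tg\,dt-\int\omega\langle\hat D_tg,\dot\zeta_t\rangle dt .$$
Lemma 1(b) controls the deviations of the first two terms.

Since $\zeta_t$ has constant variance, $\dot\zeta_t$ is independent of $(Y_t,Z_1,\dots,Z_m)$. Its covariance is at most $I/m$. So $\langle\hat D_tg,\dot\zeta_t\rangle$ is centered and bounded by $\gamma|\hat D_tg||\chi_t|$, where $\chi_t$ is standard Normal and independent of $\hat D_tg$. Using $|\chi_t|\le L+(|\chi_t|-L)_+$, this is $O^*(\gamma a_t)$ plus a variable of negligible mean. Integrating in $t$ completes the proof. ∎

### Proof of Lemma 3

Take independent estimates $\hat\xi_0,\dots,\hat\xi_J$, with $J=\lceil L^2\rceil$, and put
$$\hat F=\sum_{j=0}^J\frac1{j!}D^jF(\hat\xi_0)[\hat\xi_1-\hat\xi_0,\dots,\hat\xi_j-\hat\xi_0].$$
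Work on the intersection of their good events. Cauchy's estimates bound the multilinear norm of $D^jF(\hat\xi_0)/j!$ by $(CL^2)^j\sup\|F\|$. Hence $\|\hat F-F(\xi)\|\lesssim\gamma$.

Given $\hat\xi_0$, independence shows that the mean of $\hat F$ is the Taylor polynomial evaluated at $\xi$, up to a negligible error. The Taylor remainder is $O^*(2^{-J})$, which is negligible. ∎

### Proof of Lemma 4

Since $gy\le0$,
$$\langle D_tg,\nu\rangle=P_t[g(y-h_t)]=-P_t|gy|-h_tP_tg. \tag{8}$$
Therefore
$$G_t'=\frac{\langle D_tg,u\rangle+\Psi h_tP_tg}{\phi(h_t)}=\frac{\langle\Pi D_tg,u\rangle-\Psi P_t|gy|}{\phi(h_t)} .$$
Integration gives $\langle v,u\rangle=\frac12(G_1-G_{-1})+\Psi K$, which is (2).

Since $|g|\ge\epsilon$, we have $K\ge\epsilon$. Lemma 1(b) and (8) give $|v|+K\lesssim\delta$. For $0<r\le1/L$,
$$P_t|g|\le P_t(|y|\le r)+P_t|gy|/r\le Cr\phi(h_t)+P_t|gy|/r .$$
Taking $r=\min(\sqrt K,1/L)$ gives $\delta\lesssim K+\sqrt K$. ∎

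### Proof of Lemma 5

Let $z=\int t\,D_t|g|/\phi(h_t)\,dt$. By (8),
$$\Pi D_tg=D_tg+(P_t|gy|+h_tP_tg)\nu .$$
So $K$, $\delta$, $\delta^e$, $z$ and the coefficients of $\lambda$ are built from $\nabla\ell$ and the functionals in Lemmas 1 and 2, applied to $g$, $|g|$ or $|g\ell|$. The weights are $c/\phi(h_t)$, with $c\in\{1,t,h_t,\sigma,1/\sigma\}$.

These weights are holomorphic functions of $\xi=(\ell(x_1),\ell(x_{-1}),\sigma^2)$. On the polydisc of radius $L^{-2}$ they are $O^*(1)$ in the norm $\sup_t\phi(h_t)(|\omega|+|\omega'|)$. Estimate them by Lemma 3. Then apply Lemmas 1 and 2 to a new batch, with the estimated weights and $\bar\omega=1/\phi(h_t)$.

Each functional is linear in its weight, so the bias stays negligible. For inner products with $u$, the effect of the error in the weight is controlled by
$$\int\omega\langle D_tg,u\rangle dt=[\omega P_tg]_{-1}^1-\int\omega'P_tg\,dt .$$
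We obtain:

- $K$, $\delta$ and $\delta^e$, each within relative error $O^*(\gamma)$;
- $z$ within $O^*(\gamma\delta)$;
- $\lambda$ and $\langle z,u\rangle$ within $O^*(\gamma(\delta+\delta^e))$.

Now $|z|\lesssim\delta$ and $\langle z,u\rangle=\delta^e+O^*(\delta)$. So there is an absolute $C_0$ such that $\hat\delta^e>L^{C_0}\hat\delta$ implies $\langle\hat z,u\rangle/|\hat z|\ge2\sqrt L$. In that case $\ell_{\hat z}$ dominates $f$ by (1).

Otherwise $\delta^e\lesssim\delta$, and Lemma 4 gives $\|\lambda\|\lesssim\delta$. Repeating the estimates on new batches proves the remaining claims. ∎

### Proof of Lemma 6

Lemma 4 gives $\delta+\|\hat\lambda\|\lesssim\sqrt K$. Put $\tau=\sqrt{\alpha K}$, so that $K+\gamma\sqrt K\lesssim\tau$. Since $v\perp\nu$,
$$\sigma'/\sigma=1+O^*(\tau),\qquad \nu'=\nu+v+O^*(\tau),\qquad h'_{\pm1}=h_{\pm1}+G_{\pm1}+O^*(\tau).$$
Thus $\phi(h_t')/\phi(h_t)=1+O^*(\sqrt K)$ for all $t$, and $\|\Pi'-\Pi\|\lesssim\sqrt K$. Taylor's formula gives
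$$\{P_{\pm1}f-\Phi(h'_{\pm1})\}/\phi(h'_{\pm1})=O^*(\tau).$$

Next,
$$\Pi'D_tg'=\Pi'D_tg+\phi(h_t)\Pi'\nu,\qquad \Pi'\nu=-v+O^*(\tau).$$
Dividing by $\phi(h_t')$ and averaging gives $v'=v-v+O^*(\tau+\delta\sqrt K)=O^*(\tau)$. Lemma 4 applied to $\ell'$ now yields $\|\lambda'\|\lesssim\tau+K'$.

Finally, the two linear rules disagree only where $|\ell|\le|\hat\lambda|$. Under $P_t$, we have $|\hat\lambda|\lesssim\sqrt K$ outside a negligible set, so the region of disagreement has probability $O^*(\sqrt K\phi(h_t))$. Hence $K'\lesssim\delta'\lesssim\sqrt K$. ∎
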